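# An Outcome Space Covering Algorithm with an Asymptotically Optimal Oracle Exponent for Convex Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for globally minimizing a product of $p$ positive convex functions over a compact convex set. Let $\Lambda$ be a known bound on the radius of the set times a known Lipschitz bound for the logarithms of the factors. Let $\varepsilon$ be the tolerance on the logarithm of their geometric mean, and put $K=\Lambda^2/(2\varepsilon)$ and $d=\min\{p-1,K/e\}$. For fixed $\Lambda$ and $\varepsilon\to0$, the algorithm needs exact solutions of at most $(K/d)^{(1/2+o(1))d}$ convex programs, uniformly in $p$ and in the number of variables. In particular, $\exp((1+o(1))\Lambda^2/(4e\varepsilon))$ programs suffice however many factors there are. For every $p$, the leading term of the exponent is optimal among all algorithms, including randomized ones, that access the feasible set only by solving convex programs.

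**Key words:** Multiplicative programming, Global optimization, Outcome space, Oracle complexity, Approximation scheme

## 1. Introduction

The subject of this article is the problem

$$(P_D)\qquad \phi=\min\prod_{j=1}^p f_j(x),\quad\text{s.t. }x\in D.$$

Here $p\ge2$, the set $D\subseteq\mathbb R^n$ is nonempty, compact and convex, and the functions $f_j:\mathbb R^n\to\mathbb R$ are convex and positive on $D$. Two affine factors already make the problem NP-hard [15]. We call $x\in D$ *$\varepsilon$-accurate* if

$$\Big(\prod_j f_j(x)\Big)^{1/p}\le e^{\varepsilon}\phi^{1/p}.$$

A relative error $\delta$ in the product itself corresponds to $\varepsilon=\ln(1+\delta)/p$.

The classical algorithms of Thoai [20], Kuno et al. [13], Jaumard et al. [10] and Benson [5] work in the outcome space $\mathbb R^p$. Benson's main theorem [5, Theorem 4.1] assumes differentiable data and a Slater point. It states that the upper and lower bounds of his algorithm converge to $\phi$ and that the accumulation points of its feasible iterates are optimal. It gives no bound on the number of convex programs solved.

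Such bounds have since been found for fixed $p$. Fully polynomial approximation schemes are due to Goyal et al. [8] for two affine factors, and to Depetrini and Locatelli [6], Mittal and Schulz [16] and Goyal and Ravi [9] for any fixed number. For affine factors, B. Zhang [21] gives a branch and bound algorithm whose iteration bound is proportional to $\varepsilon^{-p}$. The algorithms of Klamroth and Tind [12] and Ararat et al. [2] approximate the entire outcome set in $O(\varepsilon^{-(p-1)/2})$ iterations, so we do not claim this exponent as new. All of these bounds grow at least exponentially with $p$.

For large $p$, the closest result we know is that of Y. Zhang et al. [22]. Their randomized algorithm minimizes an average of Lipschitz functions of *linear* forms over a ball in $\exp(O(\varepsilon^{-2}\ln(1/\varepsilon)))$ trials. The logarithmic form of $(P_D)$ has an objective of this kind when the factors are affine. We know of no earlier published bound for general convex factors that is independent of $n$ and $p$.

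Our purpose is to determine how many convex programs are needed, for all $p$ at once. Suppose that a subgradient $\nabla f_j(x)$ can be computed at each $x\in D$, and that we know $x^0\in D$ and $R,G>0$ with

$$\|x-x^0\|\le R,\qquad \|\nabla f_j(x)\|\le Gf_j(x)\qquad(x\in D,\ j=1,\dots,p).\tag{1}$$

Norms are Euclidean. Such constants exist for every instance, and Section 5 shows how to find them. Put $\Lambda=GR$, $K=\Lambda^2/(2\varepsilon)$ and

$$E(q,K)=\max_{0<m\le q}\frac m2\ln\frac Km=\begin{cases}\frac q2\ln\frac Kq,&q\le K/e,\\[2pt] \frac K{2e},&q\ge K/e.\end{cases}\tag{2}$$

We prove that, for fixed $\Lambda$ and $\varepsilon\to0$,

$$\exp\big((1+o(1))E(p-1,K)\big)$$

exactly solved convex programs suffice to find an $\varepsilon$-accurate point. The same number is necessary in the worst case if $D$ is accessible only through convex programs. The $o(1)$ term is uniform in $p$, and the upper bound does not depend on $n$. Neither differentiability nor a Slater point is needed.

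Two consequences concern large $p$. For a given accuracy in the geometric mean, the leading exponent stops growing once $p$ reaches about $K/e$. For a given relative error in the product and fixed $\Lambda$, bounds of the form $\varepsilon^{-\Omega(p)}$ become $p^{\Omega(p)}$, whereas ours is $(B+o(1))^p$ with an explicit optimal base $B$.

Section 2 converts the problem to the estimation of an optimal outcome. Section 3 develops the operations used for this estimation. The algorithm and the main theorems are in Section 4, and Section 5 treats implementation. Section 6 constructs the example that proves the lower bound, and Section 7 concludes.

## 2. Conversion to outcome estimation

After a translation and a scaling, we may assume that $x^0=0$, $R=1$ and $G=\Lambda$. Write $\operatorname{av}$ for the average over $j=1,\dots,p$ and $\Pi$ for the projection onto $D$. Let

$$F(x)=\operatorname{av}\ln f_j(x),\qquad g_j(x)=\nabla f_j(x)/f_j(x).$$

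Fix a global optimal solution $x^*$. Then $x\in D$ is $\varepsilon$-accurate exactly when $F(x)\le F(x^*)+\varepsilon$. The following quantities are used only in the analysis:

$$s_j(x)=\ln\frac{f_j(x^*)}{f_j(x)},\qquad a_j(x)=\langle g_j(x),x^*-x\rangle,\qquad r_j(x)=s_j(x)-a_j(x).$$

We omit the argument $x$ when it is clear.

**LEMMA 2.1.** *Let $x\in D$.*

(a) *We have $1+a_j\le e^{s_j}$ and $\max\{|a_j|,|s_j|\}\le\Lambda\|x^*-x\|$. Also $\operatorname{av}s_j=F(x^*)-F(x)\le0$.*

(b) *If $\|v\|\le V$ and $\langle v,x^*-x\rangle\le-\gamma<0$, then $x^+=\Pi(x-\gamma v/V^2)$ satisfies*
$$\|x^*-x^+\|^2\le\|x^*-x\|^2-\gamma^2/V^2.$$

*Proof.* The first inequality in (a) is the subgradient inequality divided by $f_j(x)$. The bound on $a_j$ follows from (1). The bound on $s_j$ follows by integrating the derivative of the absolutely continuous function $\ln f_j$ along $[x,x^*]$. The last claim of (a) is the optimality of $x^*$.

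For (b), projection does not increase the distance to $x^*$, so it suffices to expand $\|x^*-x+\gamma v/V^2\|^2$. □

Part (b) is the classical estimate of the relaxation method [1]. Now fix $0<\eta\le1/4$ and put $\mu=\eta^3/\Lambda$.

**DEFINITION 2.1.** An index $j$ is *heavy* at $x\in D$ if $|a_j(x)|>\eta$, and *light* otherwise. The point $x$ is *settled* for $c\in[-\eta,\eta]^p$ if

(i) $\|x^*-x\|\le1$;

(ii) at most $\mu p$ indices are heavy at $x$;

(iii) $\operatorname{av}(1+c_j)a_j(x)\ge-\eta^3$.

A settled point need not be $\varepsilon$-accurate for the value of $\varepsilon$ that we seek. However, the linearization at such a point describes the optimal outcome well.

**THEOREM 2.1.** *If $x$ is settled for some $c\in[-\eta,\eta]^p$, then $\operatorname{av}|r_j(x)|\le4\eta^2$.*

*Proof.* For $|a|\le1/4$ we have $\ln(1+a)\ge a-a^2/2-|a|^3/2$. By Lemma 2.1(a), each light index therefore satisfies

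$$r_j\ge-\tfrac12a_j^2-\tfrac12\eta^3\ge-\tfrac58\eta^2.\tag{3}$$

For a heavy index, $|r_j|\le2\Lambda$. Hence the negative parts satisfy

$$\operatorname{av}r_j^-\le\tfrac58\eta^2+2\Lambda\mu\le\tfrac98\eta^2.$$

Next, $\operatorname{av}|a_j|\le\eta+\Lambda\mu=\eta+\eta^3$. Condition (iii) and $\operatorname{av}s_j\le0$ give

$$\operatorname{av}r_j\le-\operatorname{av}a_j\le\eta^3+\eta(\eta+\eta^3)\le\tfrac{21}{16}\eta^2.$$

Thus $\operatorname{av}|r_j|=\operatorname{av}r_j+2\operatorname{av}r_j^-\le\frac{57}{16}\eta^2$. □

Given $\bar x\in D$ and $z\in\mathbb R^n$, define an estimate $t$ of the logarithm of the optimal outcome, and a corresponding correction $c^t$, by

$$t_j=\ln f_j(\bar x)+\langle g_j(\bar x),z-\bar x\rangle,\qquad c^t_j(x)=\big[\ln f_j(x)-t_j\big]_\eta.\tag{4}$$

Here $[\,\cdot\,]_\eta$ denotes the nearest point of $[-\eta,\eta]$.

**THEOREM 2.2.** *Let $\bar x$ be settled for $0$, and let $x$ be settled for $c^t(x)$, with $t$ given by (4). Then*

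$$F(x)-F(x^*)\le\tfrac12\operatorname{av}\langle g_j(\bar x),x^*-z\rangle^2+12\eta^3.$$

*Proof.* Write $\xi_j=\langle g_j(\bar x),x^*-z\rangle$, $\bar r_j=r_j(\bar x)$ and $c_j=c^t_j(x)$. The quantities $a_j,s_j,r_j$ are evaluated at $x$. Since $\ln f_j(x^*)=t_j+\xi_j+\bar r_j$,

$$\ln f_j(x)-t_j=-a_j+\xi_j+\bar r_j-r_j.$$

Let $j$ be light at $x$. The map $[\,\cdot\,]_\eta$ is nonexpansive and fixes $-a_j$, so $|c_j+a_j|\le|\xi_j|+|\bar r_j|+|r_j|$. With (3), this yields

$$\begin{aligned}(1+c_j)a_j-s_j&=-a_j^2+(c_j+a_j)a_j-r_j\\&\le-\tfrac12a_j^2+|a_j||\xi_j|+\eta(|\bar r_j|+|r_j|)+\tfrac12\eta^3\\&\le\tfrac12\xi_j^2+\eta(|\bar r_j|+|r_j|)+\tfrac12\eta^3.\end{aligned}$$

For a heavy index, the left side is at most $\frac94\Lambda$. Average over $j$, using (iii) on the left and Theorem 2.1 at both $\bar x$ and $x$ on the right. The result is

$$-\eta^3+F(x)-F(x^*)\le\tfrac12\operatorname{av}\xi_j^2+\big(8+\tfrac12+\tfrac94\big)\eta^3.\qquad\square$$

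The negative curvature of $F$ at $x$ is governed by the matrix $\operatorname{av}g_j(x)g_j(x)^T$, which varies with $x$ and may be discontinuous. Theorem 2.2 shows that only its value at one settled point matters, up to an error of third order in $\eta$. This is what allows nonlinear factors to be handled with the same leading exponent as affine ones.

## 3. Branching, covering, and weighting operations

Branching finds settled points, and covering supplies the vector $z$ in (4). Weighting replaces both when $p$ is small.

### 3.1. BRANCHING

The algorithm cannot test whether a point is settled, since $x^*$ is unknown. It therefore tries a short list of steps, one of which makes progress whenever the point is not settled. Guesses are enumerated in a similar way in core-set algorithms [3].

To keep the list short, we apply Maurey's lemma [18], in greedy form [11], to tensor powers of the vectors $g_j$. Let $k$ be the least positive even integer with $2^k\ge2/\mu$, and let $S=\lceil(2\Lambda/\eta)^{2k}\rceil$.

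**LEMMA 3.1.** *From $g_1(x),\dots,g_p(x)$ one can compute a set $J(x)$ of at most $S$ indices with the following property. If $x$ satisfies (i) but not (ii), then $|a_j(x)|\ge\eta/2$ for some $j\in J(x)$.*

*Proof.* If $p\le S$, take all indices. Otherwise let $\Phi_j=(g_j(x)/\Lambda)^{\otimes k}$ and $\bar\Phi=\operatorname{av}\Phi_j$. For every tensor $U$,

$$\operatorname{av}\|U+\Phi_j-\bar\Phi\|^2\le\|U\|^2+1.$$

Choosing a minimizing index $S$ times in succession gives $j_1,\dots,j_S$ with

$$\Big\|\frac1S\sum_i\Phi_{j_i}-\bar\Phi\Big\|\le S^{-1/2}\le\Big(\frac\eta{2\Lambda}\Big)^k.$$

Let $J(x)$ consist of these indices, and take the inner product with $(x^*-x)^{\otimes k}$. If (i) holds and (ii) fails, then

$$\frac1S\sum_i\Big(\frac{a_{j_i}}\Lambda\Big)^k\ge\mu\Big(\frac\eta\Lambda\Big)^k-\Big(\frac\eta{2\Lambda}\Big)^k\ge\Big(\frac\eta{2\Lambda}\Big)^k.\qquad\square$$

For a map $c:D\to[-\eta,\eta]^p$, define a tree with root $0$. A node $x$ has one *descent* child and at most $2S$ *jump* children, given respectively by

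$$\Pi\Big(x-\frac{\eta^3}{4\Lambda^2}\operatorname{av}(1+c_j(x))g_j(x)\Big),\qquad \Pi\Big(x\pm\frac\eta{2\Lambda^2}g_j(x)\Big),\quad j\in J(x).$$

Let $\mathcal T(c)$ consist of the nodes reached in at most $T=\lfloor4\Lambda^2/\eta^6\rfloor$ steps, of which at most $T'=\lfloor4\Lambda^2/\eta^2\rfloor$ are jumps.

**THEOREM 3.1.** *The tree $\mathcal T(c)$ has at most $N_T=(T+1)(1+2ST)^{T'}$ nodes, and some node $x$ is settled for $c(x)$.*

*Proof.* A path is determined by its length and by the position, sign and index of each jump. This proves the count.

The root satisfies (i). Suppose that a node $x$ satisfies (i) but is not settled for $c(x)$.

If (ii) fails, apply Lemma 3.1 and then Lemma 2.1(b) with $\gamma=\eta/2$ and $V=\Lambda$. Some jump reduces $\|x^*-x\|^2$ by at least $\eta^2/(4\Lambda^2)$.

Otherwise (iii) fails. By Lemma 2.1(b) with $\gamma=\eta^3$ and $V=2\Lambda$, the descent step reduces $\|x^*-x\|^2$ by at least $\eta^6/(4\Lambda^2)$.

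Both steps preserve (i), and the total reduction cannot exceed 1. The path so defined therefore reaches a settled node within $T$ steps and $T'$ jumps. □

### 3.2. COVERING

By Theorem 2.2, we must cover the unit ball in a seminorm of bounded trace. We use the block decomposition and reverse water-filling method of Dumer et al. [7], with an estimate that is uniform over all spectra. The building block is the following theorem of Rogers [19]: for $b\ge9$ and $\rho>1$, a ball of radius $\rho$ in $\mathbb R^b$ can be covered by at most $C_0b^{5/2}\rho^b$ unit balls, where $C_0$ is an absolute constant.

**THEOREM 3.2.** *Let $\kappa\ge256$, and let $M$ be a positive semidefinite $n\times n$ matrix of trace at most 1 and rank at most $p$. One can construct a set $Z\subseteq\mathbb R^n$ with*

$$\ln|Z|\le E(p,\kappa)+O(\kappa^{3/4}\ln\kappa)$$

*such that, whenever $\|u\|\le1$, some $z\in Z$ satisfies $(u-z)^TM(u-z)\le1/\kappa$. The implied constant is absolute.*

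*Proof.* Put $b=\lceil\kappa^{1/2}\rceil$, $L=\lceil\kappa^{3/4}\rceil$ and $\Delta=\kappa^{-1}-2\kappa^{-5/4}\ge1/(2\kappa)$.

*Covers of balls.* For $1\le\rho\le\kappa^2$, we first construct a cover of the ball of radius $\rho$ in $\mathbb R^b$ by $\kappa^{O(1)}\rho^b$ unit balls. Let $\gamma=1/(4b)$, and take a cubic grid with covering radius $\gamma$. By Rogers' theorem, $3C_0b^{5/2}\rho^b$ balls of radius $1-2\gamma$ suffice to cover the ball of radius $\rho+\gamma$. Hence as many balls of radius $1-\gamma$ with centers in the grid cover it.

Apply the greedy set cover algorithm to the grid points in this ball. It loses a factor of at most one plus the logarithm of their number [14], which is $O(b\ln\kappa)$. Enlarging the chosen balls to radius 1 gives the required cover, in $\exp(O(b\ln\kappa))$ operations.

*Blocks.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$. In an orthonormal eigenbasis put $v_i=\sqrt{\lambda_i}\,u_i$, padding with zeros as needed. It suffices to approximate $v$ by a vector $\hat v$ with squared error at most $1/\kappa$. We then take $z_i=\hat v_i/\sqrt{\lambda_i}$ if $\lambda_i>0$, and $z_i=0$ otherwise.

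For $l=0,\dots,L$, let block $l$ consist of coordinates $lb+1,\dots,(l+1)b$, and let $\rho_l\le1$ be the norm of $v$ on this block. Since $\lambda_i\le1/i$, replacing all later coordinates by zero causes squared error at most $\kappa^{-5/4}$. On block 0, a cover of size $\exp(O(b\ln\kappa))$ achieves the same error. It remains to achieve squared error $\Delta$ on blocks $1,\dots,L$, over which all sums below range.

The number $b\lambda_{lb+1}$ is at most the sum of the eigenvalues in block $l-1$. The Cauchy–Schwarz inequality therefore gives

$$b\Big(\sum\rho_l\Big)^2\le\Big(\sum b\lambda_{lb+1}\Big)\|u\|^2\le1.\tag{5}$$

Also, at most $p/b$ of $\rho_1,\dots,\rho_L$ are nonzero.

*Allocation of the error.* If $\sum\rho_l^2\le\Delta$, approximate these blocks by zero. Otherwise choose $\tau$ with $\sum\min\{\rho_l^2,\tau^2\}=\Delta$. Then $\Delta/L\le\tau^2\le\Delta$, so $1/\kappa\le\tau\le1$. We approximate each block in $I=\{l\ge1:\rho_l>\tau\}$ within distance $\tau$, and the others by zero.

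Put $y_l=\rho_l/\tau$, $Y=\sum y_l$ and $m=\sum\min\{y_l^2,1\}=\Delta/\tau^2$. Then $bm\le p$, and (5) gives $Y^2\le m/(b\Delta)$. For all $y\ge0$ and $\beta>0$,

$$\ln\max\{y,1\}+(1-\ln\beta)\min\{y^2,1\}\le y/\beta.$$

For $y\ge1$ this is $1+\ln(y/\beta)\le y/\beta$, and for $y<1$ it follows from $1-\ln\beta\le1/\beta$. Summing with $\beta=Y/m$, we obtain

$$b\sum_{l\in I}\ln\frac{\rho_l}\tau\le bm\ln\frac Ym\le\frac{bm}2\ln\frac1{bm\Delta}\le E(p,1/\Delta).\tag{6}$$

*Counting.* Round $\tau$ down, and each $\rho_l$ with $l\in I$ up, to integer powers $\tau'$ and $\rho_l'$ of $1+1/b$. These lie in $[1/(2\kappa),2]$, and (6) gives

$$b\sum_{l\in I}\ln(\rho'_l/\tau')\le E(p,1/\Delta)+2L.\tag{7}$$

There are $\exp(O(L\ln\kappa))$ patterns $(\tau',I,(\rho'_l))$ in this range with $\rho_l'\ge\tau'$, including those with $I=\emptyset$. For each pattern satisfying (7), form a product set. It uses the cover of block 0, a $\tau'$-cover of the ball of radius $\rho'_l$ on each block $l\in I$, and zero elsewhere.

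The union of these sets does not depend on $u$ and contains a suitable $\hat v$ for every $u$. The logarithm of its size is at most $E(p,1/\Delta)+O(L\ln\kappa)$. Finally, $1/\Delta\le\kappa+4\kappa^{3/4}$, and $0\le\partial E/\partial K\le1/(2e)$ by (2). □

### 3.3. WEIGHTING

Here we use the relation between products and weighted sums on which the method of [13] is based. For $\omega>0$, put $Q=\lceil p\omega/\sqrt{2\varepsilon}\,\rceil$, $h=p\omega/Q$ and

$$W(x)=\Big\{\big(e^{-hq_j}/f_j(x)\big)_{j=1}^p:\ q\in\mathbb Z_{\ge0}^p,\ \sum_jq_j=Q\Big\}.$$

Put $\gamma=1-e^{-\omega}$. Let $\mathcal S$ be the tree with root $0$ and depth $\lfloor\Lambda^2/\gamma^2\rfloor$ in which a node $x$ has the $p$ children $\Pi(x-\gamma g_j(x)/\Lambda^2)$.

**THEOREM 3.3.** (a) *Some node $x$ of $\mathcal S$ satisfies*

$$f_j(x)\le e^\omega f_j(x^*),\qquad j=1,\dots,p.\tag{8}$$

(b) *If $x\in D$ satisfies (8), then for some $w\in W(x)$, every minimizer of $\sum_jw_jf_j$ over $D$ is $\varepsilon$-accurate.*

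*Proof.* (a) If (8) fails for $j$, then $a_j\le e^{s_j}-1<-\gamma$. By Lemma 2.1(b), passing to child $j$ reduces the squared distance to $x^*$ by at least $\gamma^2/\Lambda^2$. This can happen at most $\lfloor\Lambda^2/\gamma^2\rfloor$ times.

(b) Let $\bar s=\operatorname{av}s_j\le0$. The numbers $(s_j-\bar s+\omega)/h$ are nonnegative and sum to $Q$. Round each up or down to an integer $q_j$, preserving the sum, and let $w\in W(x)$ correspond to $q$. Then

$$\ln(w_jf_j(x^*))=\bar s-\omega+\xi_j,\qquad\text{where }|\xi_j|\le h\text{ and }\operatorname{av}\xi_j=0.$$

Let $x'$ minimize the weighted sum. By concavity of the logarithm and the choice of $x'$,

$$F(x')-F(x^*)\le\ln\operatorname{av}w_jf_j(x')-(\bar s-\omega)\le\ln\operatorname{av}e^{\xi_j}.$$

Bounding the exponential by its chord on $[-h,h]$ shows that the right side is at most $\ln\cosh h\le h^2/2\le\varepsilon$. □

## 4. The algorithm

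The three operations combine as follows.

**OUTCOME SPACE COVERING ALGORITHM**

**Step 0.** Choose $0<\varepsilon\le\min\{1,\Lambda^2/512\}$, so that $K\ge256$. Set $x^c=0$. Whenever a point $x\in D$ with $F(x)<F(x^c)$ is computed below, replace $x^c$ by $x$. If $p\le K^{9/10}$, go to Step 1. Otherwise go to Step 2.

**Step 1.** Set $\omega=\Lambda\sqrt{(\ln p)/p}$ and generate $\mathcal S$. For each node $x$ and each $w\in W(x)$, minimize $\sum_jw_jf_j$ over $D$. Go to Step 3.

**Step 2.** Set $\eta=\varepsilon^{2/5}/4$ and $\kappa=\Lambda^2/(2\varepsilon-24\eta^3)$. Generate $\mathcal T(0)$, and perform Steps 2.1 and 2.2 for each of its nodes $\bar x$.

**Step 2.1.** Construct the set $Z$ of Theorem 3.2 for $M=\Lambda^{-2}\operatorname{av}g_j(\bar x)g_j(\bar x)^T$.

**Step 2.2.** For each $z\in Z$, compute $t$ from (4) and generate $\mathcal T(c^t)$.

**Step 3.** Return $x^c$, $UB=\prod_jf_j(x^c)$ and $LB=e^{-p\varepsilon}UB$.

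Each convex program solved is a projection onto $D$ or the minimization of a positive weighted sum of the factors.

**THEOREM 4.1.** *For each $\Lambda>0$ there are constants $C$ and $K_0$ with the following property. Let $n\ge1$, $p\ge2$ and $K=\Lambda^2/(2\varepsilon)\ge K_0$, and let $(P_D)$ satisfy (1) with $GR=\Lambda$. Then the algorithm returns an $\varepsilon$-accurate point and bounds $LB\le\phi\le UB$. The number $N$ of convex programs that it solves satisfies*

$$\ln N\le\Big(1+C\frac{\ln\ln K}{\ln K}\Big)E(p-1,K)\tag{9}$$

*and*

$$\ln N\le\frac K{2e}+CK^{4/5}\ln^2K.\tag{10}$$

*Proof.* The proof is given in the Appendix.

To state the converse, we use the following model. An *oracle algorithm* knows the functions $f_j$ and the data $x^0,R,G$, and it learns about $D$ only through queries. A query is any lower semicontinuous convex function $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The answer is either a report that $\psi=+\infty$ on $D$, or a minimizer of $\psi$ over $D$ together with the normal cone of $D$ at that point. The oracle may choose among minimizers. All other computation is free, and randomization is allowed.

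Projections, weighted sums, programs with additional convex constraints, and the subproblems $(T(y))$ of [5] are all queries of this kind.

**THEOREM 4.2.** *For each $\Lambda>0$ there are constants $C$ and $K_0$ with the following property. Let $p\ge2$ and $K\ge K_0$. Suppose that an oracle algorithm makes at most $N$ queries and finds an $\varepsilon$-accurate point with probability at least $2/3$ on every instance with $p$ affine factors, $n\le p$, $R=1$ and $G=\Lambda$. Then*

$$\ln N\ge\Big(1-C\frac{\ln\ln K}{\ln K}\Big)E(p-1,K).$$

*Proof.* The proof is given in Section 6.

For the usual relative error in the product, the two theorems give the following result.

**COROLLARY 4.1.** *Fix $\Lambda,\delta>0$, and let $\beta=\Lambda^2/(2\ln(1+\delta))$. As $p\to\infty$, the least worst-case number of queries with which an oracle algorithm finds $x\in D$ with $\prod_jf_j(x)\le(1+\delta)\phi$ is $(B+o(1))^p$, where*

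$$B=\sqrt\beta\quad\text{if }\beta\ge e,\qquad B=e^{\beta/(2e)}\quad\text{if }\beta\le e.$$

*Proof.* Here $\varepsilon=\ln(1+\delta)/p$ and $K=\beta p\to\infty$. By (2), $E(p-1,\beta p)/p\to\ln B$. Apply Theorems 4.1 and 4.2. □

Convergence and finite termination, as in [5], also follow.

**COROLLARY 4.2.** *If the algorithm is run on a fixed instance with tolerances tending to zero, then $UB$ and $LB$ tend to $\phi$, and every accumulation point of the returned points is globally optimal. A single run with $\varepsilon\le\delta/(p\prod_jf_j(x^0))$ gives $UB-LB\le\delta$.*

*Proof.* We have $LB\le\phi\le UB$ and $UB-LB\le p\varepsilon\,UB\le p\varepsilon\prod_jf_j(x^0)$. The claim about accumulation points follows because $D$ is closed and the factors are continuous. □

## 5. Computational issues

Constants satisfying (1) can be found with $2n+p$ preliminary convex programs, which are not counted in $N$. Minimizing and maximizing each coordinate over $D$ gives $x^0$ and $R$. Next compute $m_j=\min_Df_j$.

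As in [5, Section 5], we bound $f_j$ from above at the vertices of an enclosing polytope. Let $U_j$ be its largest value at the $2n$ points obtained from $x^0$ by changing one coordinate by $\pm2R\sqrt n$. The convex hull of these points contains the ball of radius $2R$ about $x^0$. Moving a distance $R$ from $x\in D$ in the direction $\nabla f_j(x)$ shows that $R\|\nabla f_j(x)\|\le U_j$. Hence $\Lambda=\max_jU_j/m_j$ is valid, although it may be far from the best value. For affine factors one can take $G=\max_j\|\nabla f_j\|/m_j$.

When $p$ is small and $\Lambda$ is very large, the tree in Step 1 can be omitted. The point $x^0$ satisfies (8) for any positive $\omega\ge\max_j\ln(f_j(x^0)/m_j)$. By Theorem 3.3(b), it is then enough to solve $\binom{Q+p-1}{p-1}$ weighted sum problems, where $Q=\lceil p\omega/\sqrt{2\varepsilon}\,\rceil$. Like the bounds of the earlier approximation schemes, this count depends only on the logarithms of the ranges of the factors. Both counts are known in advance, so the cheaper procedure can be chosen.

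The work outside the convex programs has the same leading exponent as (9). The tensors of Lemma 3.1 are never formed, because the greedy choice needs only the numbers $\langle g_i,g_j\rangle^k$ and takes fewer than $p$ rounds. The covers and patterns of Theorem 3.2 are prepared in $\exp(O(K^{3/4}\ln K))$ operations, and they are used only when $p>K^{9/10}$.

Suppose that real arithmetic and elementary functions have unit cost and that spectral decompositions have polynomial cost. For fixed $\Lambda$, the total work is then $\operatorname{poly}(n,p)\exp((1+o(1))E(p-1,K))$ operations, evaluations and convex programs.

## 6. A worst-case example

This section proves Theorem 4.2. Following the resisting oracle method [17], we hide a slightly better point just outside a known feasible set. Throughout, $K$ is sufficiently large in terms of $\Lambda$ alone, and $\theta=1/\ln K$.

**The factors.** If $p-1\le K/e$, let $d=p-1$, and let $\nu_1,\dots,\nu_p$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^d$. Otherwise let $d$ be the largest even integer not exceeding $K/e$, and take the harmonic frame $\nu_j=\nu(2\pi j/p)$, where

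$$\nu(\alpha)=\sqrt{2/d}\,\big(\cos\alpha,\sin\alpha,\cos2\alpha,\sin2\alpha,\dots,\cos\tfrac{d\alpha}2,\sin\tfrac{d\alpha}2\big).$$

In both cases $d<p$ and

$$\|\nu_j\|=1,\qquad\operatorname{av}\nu_j=0,\qquad\operatorname{av}\nu_j\nu_j^T=I/d.\tag{11}$$

Put $\lambda=(1-3\theta)\Lambda$. Let $\rho=\theta^2$ if $d\le\sqrt K$, and $\rho=1-\theta$ otherwise. For $x=(u,t)\in\mathbb R^d\times\mathbb R$, define

$$f_j(u,t)=1+\lambda\langle\nu_j,u\rangle+\theta\Lambda t,$$

$$A=\{u:\|u\|\le\rho,\ \lambda|\langle\nu_j,u\rangle|\le\theta\text{ for all }j\},\qquad X=A\times[-\theta,\theta].$$

The set $X$ lies in the unit ball. On $X$ we have $|f_j-1|\le2\theta$ and $\|\nabla f_j\|\le(1-2\theta)\Lambda$. Thus (1) holds on $X$ with $x^0=0$, $R=1$ and $G=\Lambda$. The function $F$ is concave on $X$.

**LEMMA 6.1.** *The volume of $A$ is at least half that of the ball of radius $\rho$.*

*Proof.* If $d\le\sqrt K$, then $A$ is the whole ball. Suppose that $d>\sqrt K$. There is a set of at most $K^2$ unit vectors such that each $\nu_j$ is within $\theta/(2\Lambda)$ of one of them. Indeed, the simplex has $d+1$ vertices, and the curve $\nu$ has length at most $\pi d$.

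A point of the ball belongs to $A$ if its inner products with these vectors are at most $\theta/(2\Lambda)$ in absolute value. For a unit vector $v$ and $0\le a<1$, the cap $\langle v,u\rangle\ge a$ occupies at most a fraction $e^{-da^2/2}$ of the unit sphere [4, Lemma 2.2]. The same bound follows for a ball of radius at most 1. The excluded fraction is therefore at most $2K^2\exp(-\sqrt K\theta^2/(8\Lambda^2))\le1/2$. □

**The feasible sets.** Let $\bar D=\{x\in X:F(x)\ge0\}$. This set is compact and convex and contains $0$. For $u\in A$, equation (11) and the bounds $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$ give

$$F(u,-\theta)\le-\theta^2\Lambda<-(1+\theta)\varepsilon,\qquad F(u,\theta)\ge\theta^2\Lambda-\theta^4\Lambda^2-\Lambda^2\rho^2/d>0.$$

Since $F$ increases strictly with $t$, there is a unique point $z(u)=(u,t)\in X$ with $F(z(u))=-(1+\theta)\varepsilon$. Let

$$D_u=\operatorname{conv}\big(\bar D\cup\{z(u)\}\big),$$

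and choose $u$ uniformly from $A$. For $x\in X$ with $F(x)\le0$, put

$$H(x)=\{u\in A:\langle\nabla F(x),z(u)-x\rangle\le0\}.$$

For all other $x$, put $H(x)=\emptyset$.

**LEMMA 6.2.** *Every set $H(x)$ has probability at most $\pi_0=2\rho^{-d}(d/K)^{d/2}e^{C_1\theta d}$, where $C_1$ is an absolute constant.*

*Proof.* Let $x=(u',t')$ and $u\in H(x)$. By (11), the second derivative of $F$ along the segment from $x$ to $z(u)$ is

$$-\operatorname{av}\frac{\langle\nabla f_j,z(u)-x\rangle^2}{f_j^2}\le-\frac{\lambda^2\|u-u'\|^2}{d(1+2\theta)^2}.$$

The value and the first derivative at $x$ are nonpositive, and $F(z(u))=-(1+\theta)\varepsilon$. Taylor's theorem therefore gives

$$\|u-u'\|^2\le\frac dK\cdot\frac{(1+\theta)(1+2\theta)^2}{(1-3\theta)^2}.$$

Now compare volumes, using Lemma 6.1. □

**LEMMA 6.3.** *For each query $\psi$ and each correct answer for $\bar D$, there is a point $x$ such that the answer is also correct for $D_u$ whenever $u\notin H(x)$.*

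*Proof.* There are two cases.

*Case (1): The answer is a minimizer $x\in\bar D$.* Let $u\notin H(x)$. Then $F(x)>0$, or else $F(x)=0$ and $\langle\nabla F(x),z(u)-x\rangle>0$. In either event $z(u)-x$ is a feasible direction for $\bar D$ at $x$. Feasible directions form a convex cone, so $\bar D$ and $D_u$ have the same feasible directions at $x$. They therefore have the same normal cone there. By convexity, $x$ also minimizes $\psi$ over $D_u$.

*Case (2): The answer is that $\psi=+\infty$ on $\bar D$.* If $X\cap\operatorname{dom}\psi$ is empty, the answer is correct for every $D_u$. Otherwise let $x$ maximize $F$ over the closure of this convex set. Then $F(x)\le0$.

Suppose that $\psi$ is finite at $y=(1-\alpha)x'+\alpha z(u)$, where $x'\in\bar D$ and $0\le\alpha\le1$. Necessarily $\alpha>0$. The choice of $x$ gives $\langle\nabla F(x),y-x\rangle\le0$, while concavity gives

$$\langle\nabla F(x),x'-x\rangle\ge F(x')-F(x)\ge0.$$

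Hence $u\in H(x)$. □

*Proof of Theorem 4.2.* Fix an oracle for $\bar D$, and let the oracle for $D_u$ give the same answer whenever that answer is correct. Fix the random choices of the algorithm, and let $\hat x$ be its output on $\bar D$. By Lemma 6.3, its output on $D_u$ is also $\hat x$ unless $u$ lies in one of at most $N$ sets $H(x)$.

Suppose that $\hat x$ is $\varepsilon$-accurate for $D_u$. Then $F(\hat x)\le-\theta\varepsilon<0$, so $\hat x=(1-\alpha)x'+\alpha z(u)$ with $x'\in\bar D$ and $\alpha>0$. Concavity gives $\langle\nabla F(\hat x),x'-\hat x\rangle>0$, and hence $u\in H(\hat x)$.

By Lemma 6.2, the probability of success over $u$ is at most $(N+1)\pi_0$. Averaging over the random choices yields $(N+1)\pi_0\ge2/3$. Thus

$$\ln(N+1)\ge\frac d2\ln\frac Kd+d\ln\rho-O(\theta d+1).$$

Write $E=E(p-1,K)$. If $d\le\sqrt K$, then $d=p-1$, the first term equals $E\ge(d/4)\ln K$, and the other terms are $O(d\ln\ln K)$. If $d>\sqrt K$, the first term is at least $E-1$. In this case $d\le2E$, so the other terms are $O(\theta E)$. Finally, $E\ge\frac12\ln K$, so replacing $N+1$ by $N$ is absorbed in the error term. □

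## 7. Concluding remarks

The results strengthen the convergence theorem of [5] in three respects.

(1) Convergence is replaced by a bound on the number of convex programs, without differentiability or a constraint qualification.

(2) For given $\Lambda$ and a given accuracy in the geometric mean, this number is bounded independently of the numbers of variables and factors.

(3) For fixed $\Lambda$ and $\varepsilon\to0$, the leading term of its logarithm is optimal among oracle algorithms, uniformly in $p$.

The lower bound concerns oracle access to $D$, and it does not exclude faster methods for explicitly given polytopes. We have not determined the complexity when $\Lambda$ grows with $1/\varepsilon$. The lower-order terms of the upper bound are large, and we make no claim about practical speed.

## Appendix

*Proof of Theorem 4.1.* Implied constants depend only on $\Lambda$, and $K_0$ is taken sufficiently large. Every point considered for $x^c$ is feasible. It therefore suffices to show that one of them is $\varepsilon$-accurate and to count the convex programs.

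*Case (1): $p\le K^{9/10}$.* Accuracy follows from Theorem 3.3. Since $1/\gamma\le1+1/\omega$, the depth of $\mathcal S$ is at most $2\Lambda^2+2p/\ln p$. Hence $\mathcal S$ has at most $2p^{2\Lambda^2}e^{2p}$ nodes.

Put $d=p-1$. We have $Q=\lceil\sqrt{Kp\ln p}\,\rceil$, so

$$|W(x)|=\binom{Q+d}d\le\Big(\frac{e(Q+d)}d\Big)^d\le\Big(4e\sqrt{\frac{K\ln p}d}\,\Big)^d.$$

Each node requires at most one projection and $|W(x)|$ weighted sum problems. Therefore

$$\ln N\le\frac d2\ln\frac Kd+O(d\ln\ln K).$$

For large $K$, the first term equals $E(p-1,K)$ and is at least $(d/20)\ln K$. This proves (9). It also gives $\ln N=O(K^{9/10}\ln K)$, which implies (10).

*Case (2): $p>K^{9/10}$.* We have $\eta\le1/4$ and

$$K\le\kappa=\frac K{1-\frac3{16}\varepsilon^{1/5}}=K+O(K^{4/5}).$$

By Theorem 3.1, some node $\bar x$ of $\mathcal T(0)$ is settled for $0$. Its matrix $M$ has trace at most 1 and rank at most $p$. Since $\|x^*\|\le1$, Theorem 3.2 provides $z\in Z$ with

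$$\tfrac12\operatorname{av}\langle g_j(\bar x),x^*-z\rangle^2\le\frac{\Lambda^2}{2\kappa}=\varepsilon-12\eta^3.$$

By Theorem 3.1 again, the corresponding tree $\mathcal T(c^t)$ has a node $x$ that is settled for $c^t(x)$. By Theorem 2.2, this node is $\varepsilon$-accurate.

For the count, note that $T'=O(K^{4/5})$, $\ln T=O(\ln K)$, $k=O(\ln K)$ and $\ln S=O(\ln^2K)$. Hence $\ln N_T=O(K^{4/5}\ln^2K)$. From (2),

$$E(p,\kappa)\le E(p,K)+\frac{\kappa-K}{2e}\le E(p-1,K)+\tfrac12\ln K+O(K^{4/5}).$$

Each node costs at most one projection, so $N\le N_T(1+N_T\max|Z|)$. Theorem 3.2 now yields

$$\ln N\le E(p-1,K)+O(K^{4/5}\ln^2K).$$

Since $E(p-1,K)\le K/(2e)$, this proves (10). In the present case $E(p-1,K)\ge K^{9/10}$ for large $K$, so it also proves (9). □

## References

1. Agmon, S. (1954), The Relaxation Method for Linear Inequalities, *Canadian Journal of Mathematics* 6: 382–392.
2. Ararat, Ç., Ulus, F. and Umer, M. (2023), Convergence Analysis of a Norm Minimization-Based Convex Vector Optimization Algorithm, arXiv:2302.08723.
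3. Bădoiu, M., Har-Peled, S. and Indyk, P. (2002), Approximate Clustering via Core-Sets, *Proceedings of the 34th ACM Symposium on Theory of Computing*, pp. 250–257.
4. Ball, K. (1997), An Elementary Introduction to Modern Convex Geometry, In: *Flavors of Geometry*, Cambridge University Press, pp. 1–58.
5. Benson, H.P. (1999), An Outcome Space Branch and Bound-Outer Approximation Algorithm for Convex Multiplicative Programming, *Journal of Global Optimization* 15: 315–342.
6. Depetrini, D. and Locatelli, M. (2011), Approximation of Linear Fractional-Multiplicative Problems, *Mathematical Programming* 128: 437–443.
7. Dumer, I., Pinsker, M.S. and Prelov, V.V. (2004), On Coverings of Ellipsoids in Euclidean Spaces, *IEEE Transactions on Information Theory* 50: 2348–2356.
8. Goyal, V., Genc-Kaya, L. and Ravi, R. (2011), An FPTAS for Minimizing the Product of Two Non-negative Linear Cost Functions, *Mathematical Programming* 126: 401–405.
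9. Goyal, V. and Ravi, R. (2013), An FPTAS for Minimizing a Class of Low-Rank Quasi-concave Functions over a Convex Set, *Operations Research Letters* 41: 191–196.
10. Jaumard, B., Meyer, C. and Tuy, H. (1997), Generalized Convex Multiplicative Programming via Quasiconcave Minimization, *Journal of Global Optimization* 10: 229–256.
11. Jones, L.K. (1992), A Simple Lemma on Greedy Approximation in Hilbert Space and Convergence Rates for Projection Pursuit Regression and Neural Network Training, *Annals of Statistics* 20: 608–613.
12. Klamroth, K. and Tind, J. (2007), Constrained Optimization Using Multiple Objective Programming, *Journal of Global Optimization* 37: 325–355.
13. Kuno, T., Yajima, Y. and Konno, H. (1993), An Outer Approximation Method for Minimizing the Product of Several Convex Functions on a Convex Set, *Journal of Global Optimization* 3: 325–335.
14. Lovász, L. (1975), On the Ratio of Optimal Integral and Fractional Covers, *Discrete Mathematics* 13: 383–390.
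15. Matsui, T. (1996), NP-Hardness of Linear Multiplicative Programming and Related Problems, *Journal of Global Optimization* 9: 113–119.
16. Mittal, S. and Schulz, A.S. (2013), An FPTAS for Optimizing a Class of Low-Rank Functions over a Polytope, *Mathematical Programming* 141: 103–120.
17. Nemirovski, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
18. Pisier, G. (1981), Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Exposé 5.
19. Rogers, C.A. (1963), Covering a Sphere with Spheres, *Mathematika* 10: 157–164.
20. Thoai, N.V. (1991), A Global Optimization Approach for Solving the Convex Multiplicative Programming Problem, *Journal of Global Optimization* 1: 341–357.
21. Zhang, B. (2023), Outer-Space Branch-and-Bound Algorithm for Generalized Linear Multiplicative Programs, arXiv:2312.15384.
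22. Zhang, Y., Lee, J.D., Wainwright, M.J. and Jordan, M.I. (2015), Learning Halfspaces and Neural Networks with Random Initialization, arXiv:1511.07948.
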